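# Stochastic Nearly Low-Rank Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose arms are the entries of a $K\times L$ matrix that is within $\epsilon$, in every entry, of an unknown well-conditioned matrix of rank $r$. With $N=K+L$, the ideal $n$-step regret is $\sqrt{Nn}+\epsilon n$. We determine almost exactly how close a learner can come to it. Let $\chi=\log N/\log(2r)$. Our algorithm, $\mathtt{CoreElim}$, does not know $\epsilon$. Apart from terms in $\log n$ and the conditioning, it exceeds the ideal regret by a factor of $(2r)^{O(\sqrt{\chi\log 2\chi})}$. This factor is $N^{o(1)}$ whenever $r=N^{o(1)}$, whereas earlier methods lose a power of $N$ or of $n$. We also prove that every algorithm loses a factor of $r^{\Omega(\sqrt\chi)}$ once $r\ge\log^2N$. So the price of robustness is $\exp(\tilde\Theta(\sqrt{\log N\log r}))$, and no polynomial in $r$ and $\log N$ bounds it.

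## 1 Introduction

We consider an agent that searches for the largest entry of a matrix by sampling one noisy entry at a time. Katariya et al. [17] showed that if the matrix is non-negative and has rank 1, the regret can scale with $K+L$ instead of $KL$. Their examples were items and positions in a ranked list, and customer segments and marketing channels.

Matrices that arise in such applications are only approximately of low rank. Katariya et al. observed that their algorithm still works on a nearly rank-1 rating matrix, and left the theory of this case open. The underlying question is whether the saving from $KL$ to $K+L$ survives when the model is slightly wrong.

The theory of linear bandits suggests that it does not. With $d$ features, a modeling error of $\epsilon$ can cost about $\epsilon\sqrt d$ per step [10, 21]. A rank-$r$ matrix has about $r(K+L)$ parameters. The same amplification limits the known results for exactly low-rank matrices, because linearizing the model introduces an error. It is the source of the $(K+L)^{3/4}\sqrt n$ rate of Jedra et al. [15].

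We make three contributions. First, we prove that the linearized model has good core sets. Any set of entries contains about $K+L$ entries from which all the others can be extrapolated with coefficients of small $\ell_1$ norm. Second, we use these core sets in an elimination algorithm. For every rank $r=(K+L)^{o(1)}$, its regret on well-conditioned problems is
$$(K+L)^{o(1)}\big(\sqrt{(K+L)n}\,\log n+\epsilon n\big).$$
This improves on the published rates even when $\epsilon=0$. Third, we prove a lower bound that nearly matches the leading factor. In particular, that factor cannot be replaced by a polynomial in the rank and $\log(K+L)$.

We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $C$ denotes an absolute constant whose value may change. The $r$-th largest singular value of $X$ is $\sigma_r(X)$, and $|X|$ is the matrix of the absolute values of its entries. Unmarked norms are Euclidean for vectors and spectral for matrices.

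## 2 Setting

An instance is a matrix $M\in[-1,1]^{K\times L}$ together with a reward distribution on $[-1,1]$ for each *arm* $e=(i,j)\in[K]\times[L]$. The mean of this distribution is $M(e)$. At time $t$, the agent picks an arm $e_t$ and receives an independent sample from its distribution. The *gap* of arm $e$ is $\Delta_e=\max_fM(f)-M(e)$, and the *regret* is
$$R(n)=\mathbb E\Big[\sum_{t=1}^n\Delta_{e_t}\Big].$$
We write $N=K+L$ and assume that $n\ge N\ge3$.

Let $0<\sigma\le1$ and $0\le\epsilon\le\sigma/16$. We call $M$ an *$(r,\sigma,\epsilon)$-instance* if some matrix $\bar M$ of rank $r$ satisfies
$$\max_e|M(e)-\bar M(e)|\le\epsilon,\qquad\sigma_r(\bar M)\ge\sigma\sqrt{KL}.$$
The agent knows $r$, $\sigma$, and $n$. The residual $M-\bar M$ is otherwise arbitrary, and the regret is measured against the best entry of $M$ itself. We say that the problem is *well conditioned* if $1/\sigma$ is polynomial in $r$.

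Some condition like the one on $\sigma$ is needed. A matrix with a single non-zero entry has rank 1, and finding that entry is an unstructured problem with $KL$ arms. The rank-1 bandits of [17] are $(1,\mu^2,0)$-instances, where $\mu$ is the smaller of the average row value and the average column value.

## 3 Naive Solutions

Four known approaches apply to our problem, and each has a serious drawback. In this section we suppress $r$, $\sigma$, and logarithms.

The first is to ignore the structure. Then $\mathtt{UCB1}$ [3] is unaffected by $\epsilon$, but its regret is $\sqrt{KLn}$.

The second is to estimate the whole matrix and then commit to one arm. Accuracy $\rho$ takes $N/\rho^2$ samples, most of them from poor arms. The regret is $N^{1/3}n^{2/3}$ even when $\epsilon=0$ [23]. To obtain $\sqrt n$ regret, the agent must take most of its samples from nearly optimal arms.

The third is to eliminate whole rows and columns, as $\mathtt{Rank1Elim}$ does [17]. This works at rank 1 because a good row and a good column meet in a good entry. At higher rank they need not. The good entries can form a sparse bipartite graph that touches every row and column.

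The fourth is to estimate the factors to accuracy $\rho$ and linearize around the estimates [15]. The result is a linear bandit with about $N$ features and modeling error $\epsilon+\rho^2$. The general theory [21] then gives regret
$$N/\rho^2+\sqrt{Nn}+\sqrt N(\epsilon+\rho^2)n,$$
which is $N^{3/4}\sqrt n+\sqrt N\epsilon n$ for the best $\rho$.

We follow the fourth approach and replace its factor $\sqrt N$ by a much smaller one.

## 4 $\mathtt{CoreElim}$ Algorithm

We view the rows and columns as the $N$ vertices of a bipartite graph, and the arms as its edges. A vector in $(\mathbb R^r)^N$ has one block for each vertex. Feature vectors $x_e\in(\mathbb R^r)^N$ are *two-sided* if $x_e$ vanishes outside the blocks of the two endpoints of $e$.

The algorithm has integer parameters $p\ge k\ge1$. They determine
$$A=(60r)^{3p}\,N^{\exp(-p/(3k))},\qquad D=126\,rN^{1+1/k}\log N.\tag{1}$$

**Proposition 1 (core sets).** *Let $\mathcal A$ be any set of arms with any two-sided features. Then there is a set $\mathcal C\subseteq\mathcal A$ with $|\mathcal C|\le D$ such that every $e\in\mathcal A$ satisfies*
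$$x_e=\sum_{f\in\mathcal C}c_{ef}\,x_f\quad\text{for some coefficients with}\quad\sum_{f\in\mathcal C}|c_{ef}|\le A.$$
*The set and the coefficients can be found by solving an expected $O(KL\log N)$ linear programs.*

The proposition is proved in Appendix A. It assumes nothing about the conditioning of the features. This matters because we apply it to the arms that survive elimination, whose features can be nearly degenerate.

To *estimate an arm to accuracy $\rho$* is to pull it $\lceil4\rho^{-2}\log n\rceil$ times and average these rewards. Let
$$h=\lceil64\sigma^{-2}\log n\rceil,\qquad H=A^2D+\frac{AhN}{\sigma},\qquad\delta_0=\sqrt{\frac{H\log n}{n}},\qquad\tilde\Delta_\ell=2^{-\ell}.$$

> **Algorithm 1:** $\mathtt{CoreElim}$. It halts as soon as it has made $n$ pulls.
>
> *Initialization*
>
> 1. Draw a list $I_0$ of $h$ rows and a list $J_0$ of $h$ columns, uniformly with replacement.
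> 2. Estimate all arms in $I_0\times J_0$ to accuracy $\sigma/16$. Let $U_0,V_0\in\mathbb R^{h\times r}$ hold the top $r$ left and right singular vectors of the estimated matrix.
> 3. Set $\mathcal A_0=[K]\times[L]$.
>
> *Stages $\ell=0,1,\dots$, while $|\mathcal A_\ell|>1$ and $\tilde\Delta_\ell\ge\delta_0$*
>
> 4. Estimate all arms in $[K]\times J_0$ and $I_0\times[L]$ to accuracy $\rho_\ell=\sqrt{\sigma\tilde\Delta_\ell/(32A)}$. Let $y_i,y'_j\in\mathbb R^h$ be the estimates in row $i$ and column $j$.
> 5. Set $\hat u_i=V_0^\top y_i/\sqrt h$ and $\hat v_j=U_0^\top y'_j/\sqrt h$. Let $x_{(i,j)}$ have $\hat v_j$ in the block of row $i$, have $\hat u_i$ in the block of column $j$, and be zero elsewhere.
> 6. Apply Proposition 1 to $\mathcal A_\ell$. Estimate each arm $f$ in the core set $\mathcal C_\ell$ to accuracy $\tilde\Delta_\ell/(2A)$, and call the estimate $\hat m_f$.
> 7. Set $\hat M_\ell(e)=\sum_{f\in\mathcal C_\ell}c_{ef}\hat m_f$ for all $e\in\mathcal A_\ell$.
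> 8. Set $\mathcal A_{\ell+1}=\{e\in\mathcal A_\ell:\hat M_\ell(e)\ge\max_{f\in\mathcal A_\ell}\hat M_\ell(f)-4\tilde\Delta_\ell\}$.
>
> *Commitment*
>
> 9. Pull any one remaining arm until time $n$.

Each stage explores in two ways. Step 4 samples arms that may be poor. It needs only about $1/\tilde\Delta_\ell$ pulls per arm, because errors in the features enter the linearized model quadratically. Step 6 needs about $1/\tilde\Delta_\ell^2$ pulls per arm, but these arms have survived elimination and cost about $\tilde\Delta_\ell$ per pull. So both steps cost about $1/\tilde\Delta_\ell$ per arm.

## 5 Analysis

We bound the regret of $\mathtt{CoreElim}$ in Section 5.1, prove a lower bound for all algorithms in Section 5.2, and compare the two in Section 5.3.

### 5.1 Upper Bound

**Theorem 1.** *For any integers $p\ge k\ge1$ and any $(r,\sigma,\epsilon)$-instance, $\mathtt{CoreElim}$ satisfies*
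$$R(n)\le C\sqrt{Hn\log n}+64A\epsilon n+C\sigma^{-6}\log^3n.$$
*If the best arm is unique and all other gaps are at least $\Delta>64A\epsilon$, then also*
$$R(n)\le\frac{CH\log n}{\Delta}+C\sigma^{-6}\log^3n.$$

Balancing $A$ against $D/N$ gives our main bound.

**Corollary 1.** *Let $\chi=\log N/\log(2r)$, $k=\lceil\sqrt{\chi/\log(2\chi)}\,\rceil$, and $p=\lceil3k\log(2k)\rceil$. Then*
$$R(n)\le(2r)^{C\sqrt{\chi\log(2\chi)}}\Big(\sigma^{-3/2}\sqrt{Nn}\,\log n+\epsilon n\Big)+C\sigma^{-6}\log^3n.$$

The proof of the theorem has three parts. We first bound the extrapolation error in a stage. We then bound the gaps of the surviving arms. Finally, we add up the costs of the stages.

*Proof of Theorem 1.* Let $\mathcal E$ be the event that every completed estimate has its stated accuracy and that $\sigma_r(\bar M(I_0,J_0))\ge h\sigma/2$. By Lemma 1 in Appendix A, $\mathcal E$ fails with probability at most $4/n$. All gaps are at most 2, so the failure adds at most 8 to the regret. From now on we assume $\mathcal E$.

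*Extrapolation error.* By Lemma 2, in each stage $\ell$ there is a vector $\theta$ such that
$$|M(e)-\langle x_e,\theta\rangle|\le2\epsilon+\frac{\tilde\Delta_\ell}{4A}\quad\text{for all arms }e.$$
The identity $\langle x_e,\theta\rangle=\sum_fc_{ef}\langle x_f,\theta\rangle$ is exact. Hence, for all $e\in\mathcal A_\ell$,
$$|\hat M_\ell(e)-M(e)|\le(A+1)\Big(2\epsilon+\frac{\tilde\Delta_\ell}{4A}\Big)+A\cdot\frac{\tilde\Delta_\ell}{2A}\le4A\epsilon+\tilde\Delta_\ell.$$

*Surviving arms.* Let $\ell_0$ be the first index with $\tilde\Delta_{\ell_0}<4A\epsilon$, and let $\ell_0=\infty$ if $\epsilon=0$. In a stage $\ell<\ell_0$, the error is at most $2\tilde\Delta_\ell$. So every optimal arm survives this stage, and every survivor has gap at most $8\tilde\Delta_\ell=16\tilde\Delta_{\ell+1}$. Later stages only remove arms. Therefore
$$\Delta_e\le\max\{16\tilde\Delta_\ell,\,64A\epsilon\}\quad\text{for all }\ell\text{ and }e\in\mathcal A_\ell.\tag{2}$$

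*Total cost.* The initialization takes at most $C\sigma^{-6}\log^3n$ pulls. In stage $\ell$, step 4 takes at most $hN\lceil128A\log n/(\sigma\tilde\Delta_\ell)\rceil$ pulls. Step 6 takes at most $D\lceil16A^2\tilde\Delta_\ell^{-2}\log n\rceil$ pulls, and their gaps obey (2). So, apart from $64A\epsilon$ per pull, the stage costs at most
$$CH\log n/\tilde\Delta_\ell.\tag{3}$$
The sum of (3) over the stages with $\tilde\Delta_\ell\ge\delta_0$ is at most $C\sqrt{Hn\log n}$.

Suppose that the loop ends at index $\ell$. If $\tilde\Delta_\ell<\delta_0$, the final arm has gap at most $16\delta_0+64A\epsilon$. Otherwise only one arm remains. That arm is optimal if $\ell\le\ell_0$, and has gap at most $64A\epsilon$ if $\ell>\ell_0$. Since $\delta_0n=\sqrt{Hn\log n}$, the first claim follows.

For the second claim, (2) shows that $|\mathcal A_\ell|>1$ forces $16\tilde\Delta_\ell\ge\Delta>64A\epsilon$. So every executed stage has $\ell<\ell_0$, the maximum in (2) is its first term, and the best arm is never removed. The sum of (3) is then at most $CH\log n/\Delta$. The commitment has a positive cost only if several arms remain. In that case $\Delta\le16\delta_0$, and the cost is at most $16\delta_0n\le256H\log n/\Delta$. ∎

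*Proof of Corollary 1.* We have $\chi\ge1$ because $2r\le N$. The choice of $p$ gives $A\le(60r)^{3p}N^{1/(2k)}$. Each of $p\log(60r)$, $(\log N)/k$, and $\log\log N$ is at most $C\log(2r)\sqrt{\chi\log(2\chi)}$. So both $A$ and $D/N$ are at most $(2r)^{C\sqrt{\chi\log(2\chi)}}$. It remains to substitute these bounds and $h\le65\sigma^{-2}\log n$ into Theorem 1. ∎

### 5.2 Lower Bound

The next theorem shows that the statistical term and the misspecification term cannot both be near their ideal values. It applies even to algorithms that know $\epsilon$.

**Theorem 2.** *Let $K=L$ be larger than an absolute constant. Let $\log^2K\le r\le K/2$, $\sigma=1/(64r)$, and $n\ge K^7$. For every integer $1\le k\le(\log K)/3$ there is an $\epsilon\in(0,\sigma/16]$ such that every algorithm has*
$$R(n)\ge\frac1{250}\Big(K^{1/(8k)}\sqrt{Kn}+r^{k/6}\epsilon n\Big)$$
*on some $(r,\sigma,\epsilon)$-instance. For a suitable $k$, this gives*
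$$R(n)\ge\frac1{400}\,r^{\sqrt\chi/16}\big(\sqrt{Nn}+\epsilon n\big).$$

We construct a low-rank matrix whose optimal entries form a graph with many edges and no short cycles. We then raise one edge. This disturbs the adjacent edges, and we cancel the disturbance one level of the surrounding tree at a time. Each level shrinks it by a power of $r$. After $k$ levels, it is small enough to be hidden in the residual.

*Proof.* Lemma 7 in Appendix B provides at most $K/2$ *main rows*, at most $K/2$ *main columns*, and a word $\xi_v\in[3]^s$ for each of them, where $1\le s\le2.5\log K$. Let $\Gamma$ be the graph that joins a main row and a main column when their words differ in all $s$ positions. By that lemma, $\Gamma$ has $m\ge K^{1+1/(4k)}/12$ edges and no cycle of length at most $2k$.

Lemma 8 provides unit vectors $z_v\in\mathbb R^{\lfloor r/3\rfloor}$. For each edge $e$, it also provides vectors $a^e_v$ of norm at most 1 such that
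$$T_e(i,j)=\langle a^e_i,z_j\rangle+\langle z_i,a^e_j\rangle$$
equals 1 on $e$ and is at most $r^{-k/6}$ in absolute value on the other edges. Set
$$\delta=\tfrac18\sqrt{m/n},\qquad\epsilon=r^{-k/6}\delta.$$
Since $m\le K^2/4$ and $n\ge K^7$, we have $\delta\le K^{-5/2}/16$. For large $K$, this implies $\delta\le1/(12sm)$ and $\epsilon\le\sigma/16$.

*The instances.* Fix an edge $e$. Give the main rows and columns the factors
$$X_i=\Big(\Big(\tfrac{\mathbb 1\{\xi_i(b)=y\}}{\sqrt{2s}}\Big)_{b\in[s],\,y\in[3]},\ \delta a^e_i,\ z_i\Big),\qquad Y_j=\Big(\Big(\tfrac{\mathbb 1\{\xi_j(b)\ne y\}}{\sqrt{2s}}\Big)_{b\in[s],\,y\in[3]},\ z_j,\ \delta a^e_j\Big).$$
For large $K$ they have at most $r$ coordinates, and we pad them with zeros to length $r$.

Give each remaining row and column a factor equal to $1/4$ times a standard basis vector of $\mathbb R^r$. We can use every basis vector at least $\lfloor K/(2r)\rfloor\ge K/(4r)$ times on each side. Then both factor matrices have smallest singular value at least $\sqrt{K/(64r)}$. So $\bar M_e(i,j)=\langle X_i,Y_j\rangle$ has rank $r$ and $\sigma_r(\bar M_e)\ge\sigma K$. On main rows and columns,
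$$\bar M_e(i,j)=\frac{|\{b:\xi_i(b)\ne\xi_j(b)\}|}{2s}+\delta T_e(i,j).$$
All other entries lie in $[-1/4,1/4]$.

Let $M_0$ be the same matrix with $\delta$ replaced by 0. It equals $1/2$ on the edges of $\Gamma$ and is at most $1/2-1/(4s)$ elsewhere. Let $M_e$ be obtained from $\bar M_e$ by resetting every edge other than $e$ to $1/2$. Then $M_0$ and all the $M_e$ are $(r,\sigma,\epsilon)$-instances, and:

- $M_e(e)=1/2+\delta$;
- $M_e$ agrees with $M_0$ on all other edges;
- $M_e$ is within $2\delta$ of $M_0$ on all non-edges.

In particular, every arm other than $e$ has gap at least $\delta$ in $M_e$.

The rewards take values in $\{-1,1\}$. All means lie in $[-3/4,3/4]$. So the KL divergence between rewards with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)\le3(\mu-\mu')^2$.

*Change of measure.* Suppose that the regret on $M_0$ is less than $\delta n/4$. Then, under $M_0$, the expected number of pulls of non-edges is at most $s\delta n$. Moreover, some edge $e$ is pulled at most $n/m$ times in expectation. By the chain rule [20, Lemma 15.1], the divergence between the laws of the history under $M_0$ and $M_e$ is at most
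$$3\delta^2\frac nm+12\delta^2\cdot s\delta n=\frac3{64}+\frac{12sm\delta}{64}\le\frac1{16}.$$
By Pinsker's inequality, the expected number of pulls of $e$ under $M_e$ is at most $n/m+n/\sqrt{32}\le3n/4$. So the regret on $M_e$ is at least $\delta n/4$.

In either case, some instance has regret at least
$$\frac{\delta n}4=\frac{\sqrt{mn}}{32}=\frac{r^{k/6}\epsilon n}4.$$
Averaging the last two expressions and using the bound on $m$ proves the first claim.

For the second claim, let $\chi'=\log K/\log r\ge\chi$ and $k=\lceil\sqrt{\chi'}\rceil\le2\sqrt{\chi'}$. This $k$ is admissible for large $K$, and both $K^{1/(8k)}$ and $r^{k/6}$ are at least $r^{\sqrt{\chi'}/16}$. ∎

### 5.3 Discussion

To compare the bounds, fix $K=L$, $\log^2K\le r\le K/2$, $\sigma=1/(64r)$, and $n=K^7$. Let $G$ be the smallest number such that, for every $\epsilon\le\sigma/16$, some algorithm has regret at most $G(\sqrt{Nn}+\epsilon n)$ on all $(r,\sigma,\epsilon)$-instances. Here $1/\sigma$ and $\log n$ are at most polynomial in $r$. So Corollary 1 and Theorem 2 give
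$$\frac1{400}\,r^{\sqrt\chi/16}\ \le\ G\ \le\ r^{C\sqrt{\chi\log(2\chi)}}.$$
The two exponents differ by a factor of $O(\sqrt{\log\log N})$. If $r=N^{o(1)}$, then $G$ is smaller than every power of $N$ and larger than every power of $r$.

The bounds also describe how the two terms trade off. With $p=\lceil3k\log\log N\rceil$ and large $N$, Theorem 1 has $A=(2r)^{O(k\log\log N)}$. Up to polynomial factors in $r$, $1/\sigma$, and $\log n$, the regret is then
$$A\big(N^{1/(2k)}\sqrt{Nn}+\epsilon n\big).$$
Theorem 2 has the same form. Bringing the statistical term within $N^{O(1/k)}$ of its ideal value amplifies the modeling error by $r^{\Omega(k)}$.

Our results have three limitations. The lower bound needs $r\ge\log^2K$, so a polylogarithmic factor remains possible at constant rank. The constants in (1) are large, and we have not evaluated the algorithm empirically. Finally, on exactly rank-1 problems the specialized bounds of [17, 25] are sharper than ours, and we do not analyze those algorithms under misspecification.

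## 6 Related Work

Rank-1 bandits were introduced by Katariya et al. [17] and refined in [18, 25, 27]. Kveton et al. [19] treated higher rank under a separability assumption, with an agent that observes a submatrix in each step. Bayati et al. [5] and Stojanovic et al. [23] studied single-entry feedback. The gap-dependent bound of [23] scales as $N\bar\Delta/\Delta^2$, where $\bar\Delta$ is the average gap, while ours scales as $N^{1+o(1)}/\Delta$.

The closest work is that of Jedra et al. [15]. Building on Jun et al. [16], they reduce a low-rank bandit to a misspecified linear bandit and obtain $N^{3/4}\sqrt n$ regret. They state this bound for randomly arriving rows and note that their framework also applies to our protocol. We take the idea of linearization from them, and implement it with a skeleton decomposition [13]. The analysis in [15] assumes that the matrix has exactly low rank.

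Misspecified linear bandits were studied by Ghosh et al. [12], Du et al. [10], and Lattimore et al. [21]. Our outer loop is phased elimination [4] over core sets, as in [21]. That paper also relates the amplification of errors to a feature-dependent extrapolation constant, which Proposition 1 bounds for two-sided features. Dong and Yang [9] studied sparse parameter vectors, whereas our parameter is dense and our features are structured.

In the terminology of Bhaskara et al. [6], our core sets are approximate $\ell_1$ volumetric spanners. They show that general sets of vectors have no good spanners of this kind. For the signed incidence vectors of a graph, graph spanners [1] provide them. Schild et al. [22] bounded the entrywise absolute value of the associated orthogonal projection, and our proof bounds the analogous projection for blocks of dimension $r$.

The proofs adapt several known tools. These are subgraphs of maximal density as used by Tomon [24], the link between small-set expansion and large eigenvalues [2], the leverage-reducing weights of Cohen et al. [8], Clarkson's sampling argument [7], and the deletion method of Erdős [11].

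## 7 Conclusions

We showed that the benefit of low rank in bandits largely survives entrywise misspecification. For well-conditioned matrices of any rank $N^{o(1)}$, the regret $\sqrt{Nn}+\epsilon n$ is attainable up to $N^{o(1)}$ and logarithms of $n$. We also showed that a loss of $\exp(\Omega(\sqrt{\log N\log r}))$ is unavoidable once the rank is at least $\log^2N$.

Three questions remain. One is whether the factor $\sqrt{\log(2\chi)}$ in the exponent can be removed. Another is the exact price at constant rank. The last is whether the same bounds hold when the environment chooses the rows.

## A Upper Bound

### A.1 Linearization

**Lemma 1.** *The event $\mathcal E$ in the proof of Theorem 1 fails with probability at most $4/n$.*

*Proof.* The arm and the sample size of each estimate are determined by the past. By Hoeffding's inequality, an estimate misses its accuracy with conditional probability at most $2n^{-2}$. At most $n$ estimates are completed, so they contribute at most $2/n$.

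We now use the matrix Chernoff bound [26, Theorem 1.1]. Consider a sum of independent positive semidefinite $r\times r$ matrices of norm at most $b$. If its mean has smallest eigenvalue at least $\mu$, then the sum has smallest eigenvalue at least $\mu/2$, except with probability $r\exp(-\mu/(8b))$.

The squared entries of $\bar M$ are at most $(1+\epsilon)^2\le2$. Apply the bound to the outer products of the sampled rows, within the row space of $\bar M$. Here $b=2L$ and $\mu=h\sigma^2L$, and we get $\sigma_r(\bar M(I_0,\cdot))^2\ge h\sigma^2L/2$.

Given this, apply the bound to the sampled columns of $\bar M(I_0,\cdot)$, within its column space. Here $b=2h$ and $\mu=h^2\sigma^2/2$, and we get $\sigma_r(\bar M(I_0,J_0))\ge h\sigma/2$. Each application fails with probability at most $r\exp(-h\sigma^2/32)\le1/n$. ∎

**Lemma 2.** *On $\mathcal E$, in every stage $\ell$ there is a vector $\theta$ with $|M(e)-\langle x_e,\theta\rangle|\le2\epsilon+\tilde\Delta_\ell/(4A)$ for all arms $e$.*

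*Proof.* Define
$$u_i=\frac{V_0^\top\bar M(i,J_0)^\top}{\sqrt h},\qquad v_j=\frac{U_0^\top\bar M(I_0,j)}{\sqrt h},\qquad Z=\frac{U_0^\top\bar M(I_0,J_0)V_0}{h}.$$
The matrix estimated in step 2 is within $\sigma/8$ of $\bar M(I_0,J_0)$ in every entry, and hence within $h\sigma/8$ in norm. So its $r$-th singular value is at least $3h\sigma/8$, and $\sigma_r(Z)\ge3\sigma/8-\sigma/8=\sigma/4$.

Write $\bar M=XY^\top$, where $X$ and $Y$ have $r$ columns. Let $Z_1=U_0^\top X(I_0,\cdot)/\sqrt h$ and $Z_2=Y(J_0,\cdot)^\top V_0/\sqrt h$. Then $Z=Z_1Z_2$, so both are invertible. Also $u_i^\top=X(i,\cdot)Z_2$ and $v_j=Z_1Y(j,\cdot)^\top$. Therefore
$$\bar M(i,j)=u_i^\top Z^{-1}v_j=(u_i-\hat u_i)^\top Z^{-1}\hat v_j+\hat u_i^\top Z^{-1}v_j+(u_i-\hat u_i)^\top Z^{-1}(v_j-\hat v_j).$$
The first two terms sum to $\langle x_{(i,j)},\theta\rangle$, where $\theta$ has $Z^{-\top}(u_i-\hat u_i)$ in the block of row $i$ and $Z^{-1}v_j$ in the block of column $j$.

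Both $\|u_i-\hat u_i\|$ and $\|v_j-\hat v_j\|$ are at most $\epsilon+\rho_\ell$. So the absolute value of the last term is at most
$$\frac{4(\epsilon+\rho_\ell)^2}\sigma\le\frac{8\epsilon^2}\sigma+\frac{8\rho_\ell^2}\sigma\le\frac\epsilon2+\frac{\tilde\Delta_\ell}{4A}.$$
Adding $|M(e)-\bar M(e)|\le\epsilon$ completes the proof. ∎

### A.2 Core Sets

The main step is Lemma 6. It says that among sufficiently many two-sided vectors, one is a combination of the others with small coefficients. We read this combination off a row of the orthogonal projection onto the linear model, which we approximate by $p$ rounds of alternating projections. Lemma 5 controls the remainder, Lemma 4 compares the alternating projections with a random walk, and Lemma 3 finds a subgraph on which that walk spreads quickly.

Graphs in this subsection may have parallel edges.

**Lemma 3.** *Every graph with $N$ vertices and $m\ge1$ edges has a subgraph $(V,S)$ without isolated vertices such that $|S|/|V|\ge mN^{-1-1/k}$ and the transition matrix $W$ of its random walk satisfies*
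$$\operatorname{tr}W^{2p}\le8^{3k}(2N)^{\exp(-p/(3k))}.$$

*Proof.* Let $\alpha=1/k$, and let $m(U)$ be the number of edges inside a vertex set $U$. Choose a non-empty $V$ that maximizes $m(V)/|V|^{1+\alpha}$, and let $S$ be the set of edges inside it. Then $d=|S|/|V|$ is at least $mN^{-1-\alpha}$, and
$$m(U)\le d\,|U|\,(|U|/|V|)^\alpha\quad\text{for all }U\subseteq V.\tag{4}$$
Taking $U=V\setminus\{v\}$ shows that every degree in $(V,S)$ is at least $d$. So the stationary distribution $\pi(v)=\deg(v)/(2|S|)$ is at least $1/(2|V|)$ at every vertex. In this proof, inner products and norms are those of $L^2(\pi)$, where $W$ is a self-adjoint contraction.

*Functions with small support.* Fix $U\subseteq V$ and let $\beta=(2\pi(U))^\alpha$. By (4), every subgraph inside $U$ has a vertex of degree at most $2\beta d$. Repeatedly remove such a vertex and orient its remaining edges away from it. This orients the edges inside $U$ so that each $v$ has out-degree at most $2\beta\deg(v)$. For $\phi,\psi\ge0$ supported on $U$, the Cauchy–Schwarz inequality gives
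$$\langle\phi,W\psi\rangle=\frac1{2|S|}\sum_{u\to v}\big(\phi(u)\psi(v)+\psi(u)\phi(v)\big)\le2\sqrt{2\beta}\,\|\phi\|\,\|\psi\|.\tag{5}$$

*Spreading of the walk.* Fix $v\in V$. Let $g_0=\mathbb 1_v/\pi(v)$, $g_t=W^tg_0$, and $q_t=\|g_t\|^2$. Each $g_t$ is non-negative with mean 1. The sequence $q_t$ is non-increasing, and $q_0\le2N$.

For $\tau>0$, let $U$ be the set where $g_t>\tau$ or $g_{t+1}>\tau$. Then $\pi(U)\le2/\tau$. In $q_{t+1}=\langle g_{t+1},Wg_t\rangle$, the part of either function outside $U$ contributes at most $\tau$. By (5),
$$q_{t+1}\le2\tau+2\sqrt2\,(4/\tau)^{\alpha/2}q_t\le2\tau+6\tau^{-\alpha/2}q_t.$$
Choose $\tau=q_t^\lambda$ with $\lambda=2k/(2k+1)$. Then $q_{t+1}\le8q_t^\lambda$, and so
$$q_p\le8^{2k+1}(2N)^{\lambda^p}\le8^{3k}(2N)^{\exp(-p/(3k))}.$$
Finally, $W^{2p}(v,v)=\pi(v)q_p$. Summing over $v$ proves the claim. ∎

We write $x_{e,v}\in\mathbb R^r$ for the block of $x_e$ at an endpoint $v$ of $e$.

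**Lemma 4.** *Let $(V,S)$ be a graph with two-sided features. There are weights $w\in[0,1]^S$, of which at most $|S|/4$ are less than 1, such that for every edge $e$ and each endpoint $v$ of $e$,*
$$w_e\,x_{e,v}x_{e,v}^\top\preceq\frac{8r}{\deg(v)}\sum_{f\ni v}w_f\,x_{f,v}x_{f,v}^\top.$$

*Proof.* Fix $\kappa>0$ and let $\Sigma_v=\kappa I+\sum_{f\ni v}w_fx_{f,v}x_{f,v}^\top$. Maximize $\sum_ew_e$ over $[0,1]^S$ subject to
$$w_e\,x_{e,v}x_{e,v}^\top\preceq\frac{8r}{\deg(v)}\Sigma_v\quad\text{for all }e\text{ and }v\in e.$$
The feasible set is compact and contains 0. Each constraint is equivalent to $w_ex_{e,v}^\top\Sigma_v^{-1}x_{e,v}\le8r/\deg(v)$.

Increasing $w_e$ only relaxes the constraints of the other edges. So at a maximizer, every edge with $w_e<1$ has equality in this scalar constraint at one of its endpoints. The left-hand sides at $v$ sum to at most $r$, so at most $\deg(v)/8$ edges have equality at $v$. In total, at most $|S|/4$ weights are less than 1.

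Now let $\kappa\to0$ along a sequence on which the maximizers converge and the set of unit weights is fixed. The limit has the required properties. ∎

**Lemma 5.** *Let $P$ and $Q$ be orthogonal projections on a Euclidean space, and let $\Pi$ be the orthogonal projection onto the sum of their ranges. Let $B=(I-P)(I-Q)(I-P)$. Then*
$$\Pi=I-B^p+E,\qquad\text{where}\quad0\preceq E\preceq I\quad\text{and}\quad\operatorname{tr}E\le\operatorname{tr}\big((PQ)^p\big).$$

*Proof.* By the two-subspace theorem [14], the space is an orthogonal sum of lines and planes that are invariant under $P$ and $Q$. On each plane, $P$ and $Q$ project onto two distinct lines.

On an invariant line, $B=I-\Pi$. So $E$ vanishes there, while $(PQ)^p\ge0$. On an invariant plane whose two lines meet at angle $\vartheta$, we have $\Pi=I$. So $E=B^p$ there, with eigenvalues $\cos^{2p}\vartheta$ and 0. The trace of $(PQ)^p$ on this plane is also $\cos^{2p}\vartheta$. ∎

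Lemma 5 needs no lower bound on the angles. Alternating projections may converge arbitrarily slowly, but the trace limits the number of directions in which they do. This is why Proposition 1 needs no conditioning.

**Lemma 6.** *Consider a list of $m\ge8rN^{1+1/k}$ arms with two-sided features, where repetitions are allowed. Some member $e$ of the list satisfies $x_e=\sum_{f\ne e}c_fx_f$ with $\sum_f|c_f|\le A$, where the sums are over the other members.*

*Proof.* View the list as a bipartite graph and take the subgraph $(V,S)$ of Lemma 3. It has $|S|\ge8r|V|$. Take the weights $w$ of Lemma 4 for this subgraph.

Write $i(e)$ for the row of $e$. Let $\mathcal V_1\subseteq\mathbb R^S$ consist of the vectors
$$\big(\sqrt{w_e}\,\langle x_{e,i(e)},\theta_{i(e)}\rangle\big)_{e\in S},\qquad\theta_i\in\mathbb R^r.$$
Define $\mathcal V_2$ in the same way with columns. Let $P$, $Q$, and $\Pi$ be the orthogonal projections onto $\mathcal V_1$, $\mathcal V_2$, and $\mathcal V_1+\mathcal V_2$. Let $B$ and $E$ be as in Lemma 5.

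*Comparison with the random walk.* The matrix $P$ is block diagonal, with one block for the edges at each row $v$. Its diagonal entry $P_{ee}$ is the largest value of $y_e^2$ over vectors $y\in\mathcal V_1$ of norm at most 1. By Lemma 4, this is at most $8r/\deg(v)$. Since $P$ is positive semidefinite, every entry of the block obeys the same bound in absolute value.

Hence $|P|\le8r\bar P$ entrywise, where $\bar P$ is the stochastic matrix that averages over the edges in the same row. Likewise $|Q|\le8r\bar Q$ for columns. It follows that the row sums of $|B^p|$ are at most $(9r)^{3p}$, and that
$$\operatorname{tr}E\le(8r)^{2p}\operatorname{tr}\big((\bar P\bar Q)^p\big)\le(8r)^{2p}\operatorname{tr}W^{2p}.$$
The last inequality holds because $\operatorname{tr}((\bar P\bar Q)^p)$ is the sum of the probabilities of all closed walks of length $2p$ that start at a column.

*Choice of the edge.* Since $0\preceq E\preceq I$,
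$$\sum_{e,f}|E_{ef}|\le|S|\sqrt{\operatorname{tr}E^2}\le|S|\sqrt{\operatorname{tr}E}.$$
So at most a quarter of the rows of $|E|$ have sum above $4\sqrt{\operatorname{tr}E}$. Since $\operatorname{tr}\Pi\le r|V|\le|S|/8$, at most a quarter of the edges have $\Pi_{ee}>1/2$. At most a quarter have $w_e<1$. Choose an edge $e$ in none of these three sets.

For every $\theta$, the vector $(\sqrt{w_f}\langle x_f,\theta\rangle)_{f\in S}$ lies in $\mathcal V_1+\mathcal V_2$ and is therefore fixed by $\Pi$. Its coordinate $e$ gives $x_e=\sum_f\Pi_{ef}\sqrt{w_f}\,x_f$. Thus
$$x_e=\sum_{f\ne e}c_fx_f,\qquad c_f=\frac{\Pi_{ef}\sqrt{w_f}}{1-\Pi_{ee}}.$$
By Lemmas 3 and 5, and because $k\le p$ and $\sqrt{2N}\le N$,
$$\sum_{f\ne e}|c_f|\le2\Big((9r)^{3p}+4(8r)^p\,8^{3k/2}N^{\exp(-p/(3k))}\Big)\le10\cdot23^p(9r)^{3p}N^{\exp(-p/(3k))}\le A.\qquad∎$$

*Proof of Proposition 1.* Say that a list of arms *covers* $e$ if $x_e$ is a combination of their features with coefficients of $\ell_1$ norm at most $A$. One linear program decides this and finds the coefficients.

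Let $m=\lceil8rN^{1+1/k}\rceil$, and let $\mathcal U\subseteq\mathcal A$ be the set of arms that are not yet covered. Draw $2m$ arms independently and uniformly from $\mathcal U$. Fewer than $m$ of the draws fail to be covered by the other draws, since $m$ such draws would contradict Lemma 6. By symmetry, the first $2m-1$ draws cover the last one with probability at least $1/2$. So they cover at least half of $\mathcal U$ in expectation, and at least a quarter of $\mathcal U$ with probability at least $1/3$.

Repeat the draw until a quarter is covered. Add the drawn arms to $\mathcal C$, remove the covered arms from $\mathcal U$, and continue. Since $|\mathcal A|\le N^2/4$, the set $\mathcal U$ is empty after at most $7\log N$ successful rounds. Hence $|\mathcal C|\le14m\log N\le D$. Each attempt solves at most $KL$ linear programs, and each round takes at most three attempts in expectation. ∎

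## B Lower Bound

Throughout this appendix, $K$, $r$, and $k$ are as in Theorem 2.

**Lemma 7.** *There are an integer $1\le s\le2.5\log K$ and two families of at most $K/2$ words in $[3]^s$ with the following property. The bipartite graph that joins two words when they differ in every position has at least $K^{1+1/(4k)}/12$ edges and no cycle of length at most $2k$.*

*Proof.* Let $K_0=\lfloor K/2\rfloor$. Choose $s\ge1$ so that $d=K_0(2/3)^s$ satisfies
$$\tfrac23K_0^{1/(4k)}\le d\le K_0^{1/(4k)}.$$
For large $K$ we have $k\le(\log K_0)/2$, and so $d\ge1$. Hence $(3/2)^s\le K_0$. This gives $s\le2.5\log K$ and $(9/8)^s\le K_0^{0.3}$.

Draw $K_0$ independent uniform words on each side. The expected number of edges is $K_0d$. A cycle of even length $l\ge4$ has $2^l+2$ proper 3-colorings. So the expected number of cycles of length $l$ is at most
$$K_0^l\Big(\frac{2^l+2}{3^l}\Big)^s=d^l(1+2^{1-l})^s\le d^lK_0^{0.3}.$$

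Condition on the words of such a cycle. At most $l^2$ edges have both endpoints on it, and the expected number of edges with exactly one endpoint on it is at most $ld$. Therefore, the expected number of edges that touch a cycle of length at most $2k$ is at most
$$k(4k^2+2kd)\,d^{2k}K_0^{0.3}\le6k^3dK_0^{0.8}\le K_0d/2$$
for large $K$.

Delete every vertex that lies on such a cycle. For some choice of the words, at least $K_0d/2\ge K^{1+1/(4k)}/12$ edges remain. We deleted only vertices, so adjacency is still determined by the words. ∎

**Lemma 8.** *Let $\Gamma$ be a bipartite graph with at most $K$ vertices and no cycle of length at most $2k$. There are unit vectors $z_v\in\mathbb R^{\lfloor r/3\rfloor}$ with the following property. For every edge $e$, there are vectors $a_v$ of norm at most 1 such that $T(i,j)=\langle a_i,z_j\rangle+\langle z_i,a_j\rangle$ satisfies $T(e)=1$ and $|T(f)|\le r^{-k/6}$ for all edges $f\ne e$.*

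*Proof.* Let $r'=\lfloor r/3\rfloor$ and draw each $z_v$ uniformly from $\{\pm1/\sqrt{r'}\}^{r'}$. By Hoeffding's inequality and a union bound, some outcome has $|\langle z_u,z_v\rangle|\le\sqrt{4\log K/r'}$ for all $u\ne v$. Since $r\ge\log^2K$ and $K$ is large, this is at most $\gamma=r^{-1/6}$.

Let $e=(i_0,j_0)$, and let the *depth* of a vertex be its distance from $i_0$. Because $\Gamma$ has no short cycles, the edges with an endpoint of depth less than $k$ form a tree rooted at $i_0$. Set $a_{i_0}=z_{j_0}$ and $a_{j_0}=0$. For every other vertex $v$ of depth less than $k$, with parent $u$, set
$$a_v=-\langle a_u,z_v\rangle z_u.$$
Set $a_v=0$ for all remaining vertices. Then $T(e)=1$.

Consider a tree edge other than $e$, from a parent $u$ to a child $v$. The vector $a_u$ is a multiple of $z_{u'}$ for a vertex $u'\ne v$, so $|\langle a_u,z_v\rangle|\le\gamma\|a_u\|$. By induction, a vertex of depth $t$ has $\|a_v\|\le\gamma^t$.

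If $v$ has depth less than $k$, the value of $T$ on this edge is $\langle a_u,z_v\rangle+\langle z_u,a_v\rangle=0$. If $v$ has depth $k$, the value is $\langle a_u,z_v\rangle$, which is at most $\gamma^k$ in absolute value. On every edge outside the tree, $a$ vanishes at both endpoints, and so $T$ is zero. ∎
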